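\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Stable stepsizes for random non-convex costs]{The stable stepsizes of decentralized gradient methods with random non-convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65K10, 90C26; Secondary 60B20}
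\keywords{Distributed optimization, Gradient descent, Sharp range, Random costs, Chaining}

\begin{abstract}
We study the decentralized gradient descent (DGD)
\[
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha\nabla f_i(x_i(t))
\]
for independent, smooth, possibly non-convex local costs with a strongly convex mean. For every undirected network, dimension and condition number, we locate the transition between boundedness and divergence up to powers of $\log m$. It is governed by the Green function and the return probabilities of the network, rather than by the spectral gap. In particular, on large networks with edge weights bounded below, the admissible stepsize depends on $m$ only through logarithms. For quadratic costs we also find the threshold of gradient tracking on every network and that of EXTRA on large rings. The three methods have different exponents.
\end{abstract}

\maketitle

\section{Introduction}

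Suppose that $m\ge2$ agents want to minimize $f=\frac1m\sum_{i=1}^mf_i$, where agent $i$ has access only to $f_i:\R^n\to\R$. The decentralized gradient descent \cite{NO} is the iteration
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^mw_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)).
\end{equation}
Throughout, $W=(w_{ij})$ is a symmetric stochastic matrix whose graph is connected. We write $\lambda_m(W)$ for its smallest eigenvalue, $1-\beta$ for its spectral gap, and $Q=I-W$. An $m\times m$ matrix acts on $\bx=(x_1,\dots,x_m)\in(\R^n)^m$ through the agent index. With $F(\bx)=\sum_if_i(x_i)$, one step of \eqref{dgd} is a gradient step of unit stepsize for
\[
G_\alpha(\bx)=\alpha F(\bx)+\tfrac12\langle\bx,Q\bx\rangle,\qquad\alpha=\alpha(t).
\]
The following conditions for boundedness are known.

\begin{thm}[\cite{YLY,CK,Ch}]\label{known}
Let every $f_i$ be $L$-smooth and let $\alpha(t)\equiv\alpha\le(1+\lambda_m(W))/L$. The iterates \eqref{dgd} are bounded in each of these cases:
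\begin{enumerate}
\item every $f_i$ is convex and $G_\alpha$ has a minimizer;
\item $f$ is $\mu$-strongly convex and $\alpha<\frac{\eta(1-\beta)}{L(\eta+L)}$, where $\eta=\frac{\mu L}{\mu+L}$;
\item $G_{\alpha_0}$ is strongly convex for some $\alpha_0\ge\alpha$.
\end{enumerate}
\end{thm}

Condition (3), due to Choi \cite{Ch}, leaves the size of $\alpha_0$ open. In \cite{Ch} it is computed numerically for three agents with independent random Hessians. Condition (2) is explicit, but on a ring it is of order $\mu/(L^2m^2)$. The stepsizes known for gradient tracking and EXTRA with non-convex costs also vanish with the spectral gap; see \cite{AY}.

An example shows both why the gap appears and why it may be misleading. On a ring, take
\begin{equation}\label{signs}
f_i(x)=\tfrac12(\mu+\delta\ep_i)\|x\|^2,\qquad\ep_i=\pm1,
\end{equation}
with $\delta>2\mu$. If the minus signs occupy one half of the ring, a tent function on that half makes $G_\alpha$ negative once $\alpha>C/(\delta m^2)$, and DGD diverges. But independent signs essentially never look like this. We are led to two questions.

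\medskip
\noindent\textbf{Question 1.} \emph{If the costs are independent and only their mean is strongly convex, which property of the network determines the largest stable stepsize?}

\medskip
\noindent\textbf{Question 2.} \emph{Do the methods that remove the bias of DGD tolerate larger stepsizes?}
\medskip

We work under the following assumption.

\begin{ass}\label{ass}
The costs $f_1,\dots,f_m$ are independent random $L$-smooth functions. There is a $\mu$-strongly convex function $\bar f$, with minimizer $x_*$, such that $\E\nabla f_i=\nabla\bar f$ and $f_i-\bar f$ is $\delta$-smooth for every $i$.
\end{ass}

One may always take $\delta=2L$. For a positive definite $m\times m$ matrix $H$, put
\[
\Theta(H)=\max\Big\{\sum_{i=1}^m(H^{-1})_{ii}\,\phi_i^2\ :\ \phi\in\R^m,\ \phi^TH\phi\le1\Big\},
\]
and define
\[
H_\alpha=\mu I+\frac1\alpha Q,\qquad p(\tau)=\max_i\,(e^{-\tau Q})_{ii},\qquad
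\Psi_\alpha=\max_{0\le t\le1/\mu}t^2\min\{1,\,n\,p(t/\alpha)\}.
\]
Here $p$ is the return probability of the continuous-time random walk on the network, and $\alpha^{-1}H_\alpha^{-1}$ is the Green function of this walk killed at rate $\alpha\mu$. Both $\Theta(H_\alpha)$ and $\Psi_\alpha$ are non-decreasing in $\alpha$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Our main result answers Question 1.

\begin{thm}\label{main}
Let $\alpha(t)\equiv\alpha\le(1+\lambda_m(W))/L$ and $\Phi=\sqrt{\Theta(H_\alpha)+\Psi_\alpha}$.
\begin{enumerate}
\item Suppose that $\delta\Phi\le c/\log^4m$. Under Assumption \ref{ass}, with probability at least $1-m^{-4}$, the iterates \eqref{dgd} are bounded for every initial point.
\item Suppose that $\delta\Phi\ge C\log m$ and $\mu+\delta\le L$. Then there are i.i.d.\ costs satisfying Assumption \ref{ass} for which, with probability at least $1/12$, the iterates tend to infinity from a nonempty open set of initial points.
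\end{enumerate}
\end{thm}

The two terms of $\Phi$ describe different mechanisms. The term $\Theta$ measures the energy gained when each agent yields to its own random force, and it does not involve $n$. The term $\Psi_\alpha$ arises because a group of about $1/p$ neighboring agents can search exponentially many directions for one in which its total cost is concave. When $m\ge Cn\delta^2/\mu^2$, the aggregate cost in part (2) is $\mu/2$-strongly convex with probability at least $0.99$, so the divergence is caused by the stepsize.

Under a stronger condition we obtain convergence for arbitrary stepsize sequences. The spectral gap does not appear in the error either.

\begin{thm}\label{conv}
Let Assumption \ref{ass} hold with $\E\|\nabla f_i(x_*)\|^2\le\zeta^2$. Suppose that $W\succeq0$, $\alpha\le1/(9L)$ and $n\delta^2\Theta(H_\alpha)\le c/\log(mn)$, and let $0<\varepsilon\le D$. With probability at least
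\[
1-\frac{108\,\zeta^2\tr(H_\alpha^{-1})}{m\mu\varepsilon^2}-\frac1{m^4}\log_2\frac{84D}{\varepsilon\sqrt{\alpha\mu}},
\]
every run of \eqref{dgd} with $0\le\alpha(t)\le\alpha$ and $\frac1m\sum_i\|x_i(0)-x_*\|^2\le D^2$ satisfies
\[
\frac1m\sum_{i=1}^m\|x_i(t)-x_*\|^2\le D^2\exp\Big(-\frac\mu4\sum_{s<t}\alpha(s)\Big)+\varepsilon^2\qquad(t\ge0).
\]
\end{thm}

For Question 2 we write DGD, gradient tracking \cite{NOS} and EXTRA \cite{SLWY} in the common form
\begin{equation}\label{pd}
\begin{aligned}
\bx(t+1)&=\bx(t)-P_1\bx(t)-\alpha\nabla F(\bx(t))-\bu(t),\\
\bu(t+1)&=\bu(t)+P_2\bx(t),
\end{aligned}
\end{equation}
and attach to each method a family of functions $q_r$, $r>0$:
\[
\begin{array}{l|c|c|c|c}
&P_1&P_2&\bu(0)&q_r(\lambda)\\ \hline
\text{DGD}&Q&0&0&\lambda\\
\text{gradient tracking}&2Q&Q^2&-Q\bx(0)&r+\lambda^2/r\\
\text{EXTRA}&Q&Q/2&0&\lambda+|r-\lambda/(2r)|
\end{array}
\]
The usual tracking variable is $\nabla F(\bx)+(Q\bx+\bu)/\alpha$. Put
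\[
H(r)=\mu I+q_r(Q)/\alpha,\qquad\Theta^*=\sup_{r>0}\Theta(H(r)).
\]

\begin{thm}\label{quad}
Let $W\succeq0$ and consider one of these three methods.
\begin{enumerate}
\item Let the costs be quadratic and satisfy Assumption \ref{ass}. Suppose that $\alpha\le c/L$ and $\delta^2\Theta^*\le c/\log(mn)$. With probability at least $1-m^{-4}$, the method converges linearly from every initial point. For DGD, the function $G_\alpha$ is strongly convex and the limit is its minimizer. For the other two methods, every agent converges to the minimizer of $f$.
\item Take the costs \eqref{signs} with independent fair signs. If $\delta^2\Theta^*>16$, then with probability at least $1/12$, DGD (respectively, gradient tracking) diverges from almost every initial point. The same holds for EXTRA if $\Theta^*$ is computed with $\lambda+r+\lambda/(2r)$ in place of $q_r(\lambda)$.
\end{enumerate}
\end{thm}

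For DGD, this identifies the number $\alpha_0$ of \cite{Ch} for random quadratic costs, up to a logarithmic factor in the criterion. We now make the criteria explicit. Let $\kappa=L/\mu$.

\begin{cor}\label{every}
Let Assumption \ref{ass} hold, let $W\succeq0$, and let all nonzero off-diagonal weights be at least $w$. The conclusion of Theorem \ref{main}(1) holds whenever
\[
m\ge Cn\kappa^2\log^8m\qquad\text{and}\qquad\alpha\le\frac{c\,w}{Ln^2\kappa^3\log^{16}m}.
\]
\end{cor}

\begin{cor}\label{torus}
Let $W$ be the lazy simple random walk on the torus $\mathbb Z_N^d$, and let $E$ be an entry in one of the last four rows of Table \ref{tab}. There are constants $C_d,\kappa_d$ with the following property. If $\kappa\ge\kappa_d$ and $N\ge(n\kappa)^5$, then the conclusion of part (1) of Theorem \ref{main} or \ref{quad} holds whenever $\alpha\mu\le1/(E\log^{C_d}m)$. The conclusion of part (2) holds, with $\delta=L/2$, at $\alpha\mu=C_d/E$.
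\end{cor}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
&$d=1$&$d=2$&$d=3$&$d\ge4$\\ \hline
DGD, bound of \cite{CK}&$\kappa^2m^2$&$\kappa^2m$&$\kappa^2m^{2/3}$&$\kappa^2m^{2/d}$\\ \hline
DGD, smooth&$n^2\kappa^4$&$n\kappa^2$&$\kappa^2+n^{2/3}\kappa^{4/3}$&$\kappa^2+n^{2/d}\kappa$\\
DGD, quadratic&$\kappa^4$&$\kappa^2$&$\kappa^2$&$\kappa^2$\\
Tracking, quadratic&$\kappa^4$&$\kappa^2$&$\kappa^{4/3}$&$\kappa$\\
EXTRA, quadratic&$\kappa^2$&$[\kappa,\kappa^{4/3}]$&$[\kappa,\kappa^{4/3}]$&$[\kappa,\kappa^{4/3}]$\\ \hline
\end{tabular}
\medskip
\caption{The critical value $E$ of $1/(\alpha\mu)$ on large tori. Where an interval is shown, stability is proved with its right endpoint and divergence with its left endpoint.}\label{tab}
\end{table}

Thus Corollary \ref{every} is sharp on rings up to logarithms. For quadratic costs, gradient tracking gains at most logarithms over DGD when $d\le2$, and reaches the centralized stepsize $1/L$ up to logarithms when $d\ge4$. EXTRA is polynomially more stable than both when $d\le2$.

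Two points remain open. We do not know the exponent of EXTRA for $d\ge2$. We also do not know whether convergence, rather than boundedness, holds in the whole range of Theorem \ref{main}(1).

The closest earlier work is that of Vogels, Hendrikx and Jaggi \cite{VHJ}, who obtain gap-free stepsizes for decentralized SGD with convex losses. There the randomness is sampling noise, renewed at each step. Here it is frozen, so the iterates can adapt to it. Statistical similarity of fixed convex costs is used in \cite{RR,TSCG}, with bounds that retain the gap.

The function $G_\alpha$ is the energy of an elastic manifold in a random medium. The heuristic that disorder averages over a correlation volume is classical in that subject \cite{IM}, and isotropic Gaussian media with $n\to\infty$ are treated in \cite{BBM}. The use of the dual Sudakov inequality for random potentials goes back to Bourgain \cite{Bo}, and matrix concentration is applied to them in \cite{BDH}.

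Our quadratic estimate (Lemma \ref{matrix}) is a direct application of matrix concentration. The main difficulty lies with general costs, where each $x_i$ can move to a point at which $f_i$ is concave. The usual contraction argument then multiplies $\Theta$ by $n$. We avoid this loss by chaining the \emph{tangent planes} of the costs along nets built from the heat semigroup.

Section \ref{s2} collects the properties of $\Theta$, and Section \ref{s3} contains the uniform estimates. Boundedness and convergence are proved in Section \ref{s4}, and divergence in Section \ref{s5}. Section \ref{s6} treats quadratic costs, and Section \ref{s7} derives the corollaries.

\section{Properties of the quantity $\Theta$}\label{s2}

We write $\|\bx\|_H^2=\langle\bx,H\bx\rangle$ and $\|\bx\|_q=(\sum_i\|x_i\|^q)^{1/q}$, with the usual meaning for $q=\infty$. The symbols $\ep_i$ denote independent fair signs. We use four standard facts.

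\begin{enumerate}
\item[(F1)] Let $X_i$ be independent continuous random functions on a compact set $U$. Suppose that $|X_i(u)|\le c_i(u)$ with $c_i$ deterministic and $\sum_ic_i(u)^2\le\sigma^2$ on $U$. Then $Z=\max_U|\sum_iX_i|$ satisfies $\mathbb P(Z>\E Z+s)\le e^{-s^2/(8\sigma^2)}$. This follows from \cite[Theorem 6.7]{BLM}, since changing $X_i$ lowers $Z$ by at most $2c_i$ evaluated at the maximizer.
\item[(F2)] (Dual Sudakov inequality \cite[Section 3.3]{LT}.) Let $|\cdot|$ be a seminorm on a Euclidean space and $g$ a standard Gaussian vector. The Euclidean unit ball is covered by at most $\exp(C(\E|g|)^2/s^2)$ balls of $|\cdot|$-radius $s$.
\item[(F3)] (\cite[Theorem 1.3]{T1}, \cite[Theorem 4.1.1]{T2}.) Let $X_i$ be independent centered symmetric $k\times k$ matrices with $X_i^2\preceq V_i$, where $V_i$ is deterministic. Then
\[
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge s\Big)\le2k\exp\Big(-\frac{s^2}{8\|\sum V_i\|}\Big).
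\]
For fixed $k\times k'$ matrices $B_i$ and independent standard Gaussians $\gamma_i$,
\[
\Big(\E\Big\|\sum\gamma_iB_i\Big\|\Big)^2\le2\log(k+k')\max\Big\{\Big\|\sum B_iB_i^T\Big\|,\Big\|\sum B_i^TB_i\Big\|\Big\}.
\]
\item[(F4)] For vectors $a_i$, we have $\|\sum\ep_ia_i\|^2\ge\frac14\sum\|a_i\|^2$ with probability at least $3/16$. This is the Paley--Zygmund inequality combined with $\E\|\sum\ep_ia_i\|^4\le3(\sum\|a_i\|^2)^2$.
\end{enumerate}

Let $H\succ0$ and $v_i=H^{-1/2}e_i$, so that $\|v_i\|^2=(H^{-1})_{ii}$. The substitution $\phi=H^{-1/2}u$ in the definition gives
\begin{equation}\label{th1}
\Theta(H)=\Big\|\sum_i\|v_i\|^2v_iv_i^T\Big\|.
\end{equation}
Working one coordinate of $\R^n$ at a time, we get
\begin{equation}\label{th2}
\|x_i\|^2\le(H^{-1})_{ii}\|\bx\|_H^2,\qquad\sum_i(H^{-1})_{ii}\|x_i\|^2\le\Theta(H)\|\bx\|_H^2 .
\end{equation}
Also, $0\prec H'\preceq sH$ implies $\Theta(H)\le s^2\Theta(H')$.

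\begin{lem}\label{matrix}
Let $H\succ0$.
\begin{enumerate}
\item Let $E_i$ be independent centered symmetric $n\times n$ matrices with $\|E_i\|\le\delta$, and let $\mathbf E=\diag(E_i)$. Then
\[
\mathbb P\big(\|H^{-1/2}\mathbf EH^{-1/2}\|\ge s\big)\le2mn\exp\Big(-\frac{s^2}{8\delta^2\Theta(H)}\Big).
\]
\item If $\delta^2\Theta(H)>4$, then $H+\delta\diag(\ep_i)$ has a negative eigenvalue with probability at least $3/32$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), apply (F3) to $X_i=v_iv_i^T\otimes E_i$ with $V_i=\delta^2\|v_i\|^2v_iv_i^T\otimes I$, and use \eqref{th1}.

For (2), let $X=\sum\ep_iv_iv_i^T$ and let $u$ be a unit top eigenvector of the matrix in \eqref{th1}. By (F4) with $a_i=\langle v_i,u\rangle v_i$, we have $\|X\|\ge\frac12\sqrt{\Theta(H)}>1/\delta$ with probability at least $3/16$. Since $X$ and $-X$ have the same law, $I+\delta X$ has a negative eigenvalue with probability at least $3/32$. This matrix is congruent to $H+\delta\diag(\ep_i)$.
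\end{proof}

\section{Uniform bounds for the random part of the costs}\label{s3}

In Sections \ref{s3}--\ref{s5} we abbreviate $H=H_\alpha$, $\Theta=\Theta(H)$, $\Psi=\Psi_\alpha$ and $\ell=\log m$, and we set $\B=\{\bx:\|\bx\|_H\le1\}$. After a translation and the subtraction of constants, $x_*=0$ and $f_i(0)=\bar f(0)=0$. Write
\begin{equation}\label{split}
f_i(x)=\bar f(x)+\langle b_i,x\rangle+h_i(x),\qquad b_i=\nabla f_i(0).
\end{equation}
The functions $h_i$ are independent and $\delta$-smooth. They satisfy $h_i(0)=0$, $\nabla h_i(0)=0$, $\E h_i\equiv0$ and $\E\nabla h_i\equiv0$. These properties are preserved when $h_i$ is replaced by $R^{-2}h_i(R\,\cdot)$.

We begin by constructing nets for a smoothed copy of $\B$.

\begin{lem}\label{nets}
Let $\sqrt\Psi<t_0\le1/\mu$ and $\Pi=e^{-t_0H}$. There are sets $T_k\subset\B$, $k\ge0$, with $T_0=\{0\}$ and $\log|T_k|\le4^k$, such that every $\bx\in\B$ has some $\by^k\in T_k$ with
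\[
\sqrt{t_0}\,\|\Pi\bx-\by^k\|_\infty+\|\Pi\bx-\by^k\|_4^2\le C\ell^3\,2^{-k}\sqrt\Psi .
\]
\end{lem}

\begin{proof}
For $t_0\le t\le1/\mu$ we have $\Psi<t^2$, so the definition of $\Psi$ gives
\begin{equation}\label{return}
n\,p(t/\alpha)\le\Psi/t^2 .
\end{equation}
Since $p\ge1/m$, the choice $t=1/\mu$ shows that $\mu t_0\ge m^{-1/2}$. Put $t_j=2^jt_0$ and choose $J$ with $t_J\le1/\mu<2t_J$. Then $J+1\le C\ell$. Decompose $\Pi=\sum_{j=0}^J\Pi_j$, where
\[
\Pi_j=e^{-t_jH}-e^{-2t_jH}\quad(j<J),\qquad\Pi_J=e^{-t_JH}.
\]
We have $\Pi_j^2H^{-1}\preceq2t_je^{-t_jH}$. For $j<J$ this follows from $(1-e^{-u})^2\le u$, and for $j=J$ from $H\succeq\mu I$. Together with \eqref{return}, it yields
\begin{equation}\label{piece}
\|\Pi_j\bx\|_2^2\le2t_j\|\bx\|_H^2,\qquad\max_i\,(\Pi_j^2H^{-1})_{ii}\le\frac{2\Psi}{nt_j}.
\end{equation}

Let $\mathbf g$ be standard Gaussian in $(\R^n)^m$. Each block of $\Pi_jH^{-1/2}\mathbf g$ is a centered Gaussian vector with covariance at most $\frac{2\Psi}{nt_j}I_n$. Hence
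\[
\E\|\Pi_jH^{-1/2}\mathbf g\|_\infty\le\sqrt{\frac{2\Psi}{nt_j}}\,\big(\sqrt n+\sqrt{2\ell}\big)\le C\sqrt{\ell\Psi/t_j}.
\]
By (F2), we can partition $\B$ into at most $\exp(4^k/(2J+2))$ cells such that any two points $\bx,\bx'$ of one cell satisfy
\[
\|\Pi_j(\bx-\bx')\|_\infty\le C\ell\,2^{-k}\sqrt{\Psi/t_j}.
\]
By \eqref{piece} and $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$, they also satisfy $\|\Pi_j(\bx-\bx')\|_4^2\le C\ell\,2^{-k}\sqrt\Psi$.

The common refinement of these $J+1$ partitions has at most $\exp(4^k/2)$ cells. Choose a point $\bx'$ in each cell, and let $T_k$ consist of the points $\Pi\bx'\in\B$. For $k=0$ there is only one cell, and we choose $\bx'=0$. The triangle inequality over $j$ finishes the proof.
\end{proof}

The next estimate is the core of the paper.

\begin{prop}\label{values}
Suppose that $\delta\sqrt{\Theta+\Psi}\le c/\ell^4$. For each $R>0$, with probability at least $1-m^{-4}$,
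\[
\max_{\|\bx\|_H\le R}\Big|\sum_ih_i(x_i)\Big|\le\frac{R^2}4 .
\]
\end{prop}

\begin{proof}
By scaling, we may take $R=1$. Put $t_0=1/(8\delta)$, so that $t_0>\sqrt\Psi$. If $t_0>1/\mu$, the claim follows from $|h_i(x)|\le\frac\delta2\|x\|^2$. Otherwise we use the nets of Lemma \ref{nets}. Let $K\le C\ell$ be the least integer with $2^K\ge\sqrt m$, and consider the tangent planes
\[
\Lambda_{\by}(\bx)=\sum_i\big[h_i(y_i)+\langle\nabla h_i(y_i),x_i-y_i\rangle\big].
\]
Note that $\Lambda_0=0$. Fix $\bx\in\B$, with approximations $\by^0,\dots,\by^K$. We have $\|\bx-\Pi\bx\|_2^2\le t_0$, so smoothness gives
\begin{equation}\label{rest}
\begin{split}
\Big|\sum_ih_i(x_i)-\Lambda_{\by^K}(\bx)\Big|&\le\frac\delta2\|\bx-\by^K\|_2^2\le\delta t_0+\delta\sqrt m\,\|\Pi\bx-\by^K\|_4^2\\
&\le\frac18+C\delta\ell^3\sqrt\Psi .
\end{split}
\end{equation}

We now examine one link of the chain. For $1\le k\le K$, write $\by=\by^{k-1}$, $\by'=\by^k$, $\Delta=\by'-\by$ and $\br=\bx-\by'$. Splitting $\br$ at $\Pi\bx$, we get
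\[
\Big(\sum_i\|\Delta_i\|^2\|r_i\|^2\Big)^{1/2}\le\|\Delta\|_\infty\|\bx-\Pi\bx\|_2+\|\Delta\|_4\|\Pi\bx-\by'\|_4 .
\]
By Lemma \ref{nets}, with $\sigma_k=C\ell^32^{-k}\sqrt\Psi$ for a suitable $C$,
\begin{equation}\label{link}
\|\Delta\|_4^2\le\sigma_k,\qquad\|\br\|_H\le2,\qquad\sum_i\|\Delta_i\|^2\|r_i\|^2\le\sigma_k^2 .
\end{equation}
Moreover, $\Lambda_{\by'}(\bx)-\Lambda_{\by}(\bx)=\sum_i(d_i+\langle\xi_i,r_i\rangle)$, where
\[
d_i=h_i(y_i')-h_i(y_i)-\langle\nabla h_i(y_i),\Delta_i\rangle,\qquad\xi_i=\nabla h_i(y_i')-\nabla h_i(y_i).
\]

Fix any pair $(\by,\by')\in T_{k-1}\times T_k$ satisfying the first inequality in \eqref{link}. Let $Z$ be the maximum of $|\sum_i(d_i+\langle\xi_i,r_i\rangle)|$ over all $\br$ satisfying the other two. The pairs $(d_i,\xi_i)$ are independent and centered, with $|d_i|\le\frac\delta2\|\Delta_i\|^2$ and $\|\xi_i\|\le\delta\|\Delta_i\|$. By \eqref{th2},
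\[
\E\|\xi\|_{H^{-1}}^2=\sum_i(H^{-1})_{ii}\,\E\|\xi_i\|^2\le\delta^2\Theta\|\Delta\|_H^2\le4\delta^2\Theta .
\]
No factor $n$ appears here. Since also $\E|\sum_id_i|\le\delta\sigma_k$, we obtain $\E Z\le\delta\sigma_k+4\delta\sqrt\Theta$. By \eqref{link}, fact (F1) applies with $\sigma=2\delta\sigma_k$. Thus
\[
Z\le4\delta\sqrt\Theta+C\delta\sigma_k\big(2^k+\sqrt\ell\big)
\]
except with probability $m^{-4}\exp(-2\cdot4^k-k)$.

There are at most $\exp(2\cdot4^k)$ pairs at level $k$. So, with probability at least $1-m^{-4}$, the last bound holds for all pairs at all levels. Summing along the chain then gives
\[
|\Lambda_{\by^K}(\bx)|\le C\delta\big(\ell\sqrt\Theta+\ell^4\sqrt\Psi\big)\qquad\text{for all }\bx\in\B .
\]
Together with \eqref{rest}, this proves the proposition when $c$ is small.
\end{proof}

For convergence we need a bound on gradients.

\begin{prop}\label{grads}
Suppose that $n\delta^2\Theta\le c/\log(mn)$. For each $R>0$, with probability at least $1-m^{-4}$,
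\[
\max_{\|\bx\|_H\le R}\Big|\sum_i\langle\nabla h_i(x_i),x_i\rangle\Big|\le\frac{R^2}{64}.
\]
\end{prop}

\begin{proof}
Take $R=1$, call the maximum $Z$, and put $\psi_i(x)=\langle\nabla h_i(x),x\rangle$. Since $\langle\|x\|x-\|y\|y,\,x-y\rangle\ge\frac12(\|x\|+\|y\|)\|x-y\|^2$, we have
\[
|\psi_i(x)-\psi_i(y)|\le\delta(\|x\|+\|y\|)\|x-y\|\le2\delta\,\big\|\,\|x\|x-\|y\|y\,\big\| .
\]
Let $\gamma_i\in\R$ and $g_i\in\R^n$ be independent standard Gaussians. Gaussian symmetrization, followed by the Sudakov--Fernique comparison of increments \cite{LT}, gives
\[
\E Z\le C\,\E\max_{\B}\sum_i\gamma_i\psi_i(x_i)\le C\delta\,\E\max_{\B}\sum_i\|x_i\|\langle g_i,x_i\rangle .
\]
Because $\langle\bx,Q\bx\rangle=\frac12\sum_{i,j}w_{ij}\|x_i-x_j\|^2$, the vector $\phi=(\|x_i\|)_i$ satisfies $\phi^TH\phi\le\|\bx\|_H^2$. The last maximum is therefore at most $\|\sum_i(v_i\otimes g_i)v_i^T\|$. By \eqref{th1}, the two variance terms of this Gaussian series in (F3) are $\Theta$ and $n\Theta$. Hence $\E Z\le C\delta\sqrt{n\Theta\log(mn)}$.

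Finally, $|\psi_i(x_i)|\le\delta\|x_i\|^2$, and $\sum_i\|x_i\|^4\le\Theta$ on $\B$ by \eqref{th2}. So (F1) applies with $\sigma^2=\delta^2\Theta$ and gives the claim.
\end{proof}

\section{Boundedness and convergence}\label{s4}

The function $G_\alpha$ need not be convex. We show instead that it has arbitrarily high barriers.

\begin{proof}[Proof of Theorem \ref{main}(1)]
By Fatou's lemma, with probability at least $1-m^{-4}$ the bound of Proposition \ref{values} holds for infinitely many integers $R$. For such an $R$, the decomposition \eqref{split} and the strong convexity of $\bar f$ give
\[
\frac1\alpha G_\alpha(\bx)\ge\frac{R^2}2-R\|\bb\|_{H^{-1}}-\frac{R^2}4\qquad\text{whenever }\|\bx\|_H=R .
\]
Given $\bx(0)$, choose such an $R$ so large that $\|\bx(0)\|_H<R$ and $G_\alpha>G_\alpha(\bx(0))$ on this sphere. Since $\alpha L+\|Q\|\le2$, the function $G_\alpha$ is $2$-smooth. Thus
\begin{equation}\label{descent}
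G_\alpha(\bx-s\nabla G_\alpha(\bx))\le G_\alpha(\bx)-s(1-s)\|\nabla G_\alpha(\bx)\|_2^2\qquad(0\le s\le1).
\end{equation}
It follows that $G_\alpha\le G_\alpha(\bx(0))$ on the whole polygonal path through the iterates. This path never meets the sphere, and so it stays inside.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Put $\rho^2=m\mu\varepsilon^2/108$ and $R^2=4mD^2/\alpha$. We have $\E\|\bb\|_{H^{-1}}^2\le\zeta^2\tr(H^{-1})$. Apply Markov's inequality to this quantity, and apply Proposition \ref{grads} at the radii $2^k\rho$ with $0\le k\le\lceil\log_2(R/\rho)\rceil$. With the stated probability,
\begin{equation}\label{event}
\|\bb\|_{H^{-1}}\le\rho,\qquad\Big|\sum_i\langle\nabla h_i(x_i),x_i\rangle\Big|\le\frac{\|\bx\|_H^2+\rho^2}{16}\quad\text{for }\|\bx\|_H\le R .
\end{equation}

Consider a step $\bx^+=\bx-Q\bx-s\nabla F(\bx)$ with $0\le s\le\alpha$ and $\|\bx\|_H\le R$. Since $0\preceq Q\preceq I$,
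\[
\|\bx^+\|_2^2\le\|\bx\|_2^2-\tfrac12\langle\bx,Q\bx\rangle-2s\langle\bx,\nabla F(\bx)\rangle+3s^2\|\nabla F(\bx)\|_2^2 .
\]
Let $M=\sum_i\langle\nabla\bar f(x_i),x_i\rangle\ge\mu\|\bx\|_2^2$. By \eqref{split} and the cocoercivity of $\nabla\bar f$,
\[
\|\nabla F(\bx)\|_2^2\le3\big(LM+\delta^2\|\bx\|_2^2+\|\bb\|_2^2\big).
\]
From $H\preceq\frac2\alpha I$ we get $\alpha\|\bb\|_2^2\le2\rho^2$ and $\Theta\ge\alpha/(2\mu)$. The latter implies $9\alpha\delta^2\le\mu/2$. Using also $9\alpha L\le1$ and \eqref{event}, we find
\[
\begin{split}
\|\bx^+\|_2^2&\le\|\bx\|_2^2+s\Big(-\frac12\|\bx\|_H^2+\frac{\|\bx\|_H^2+\rho^2}8+2\rho\|\bx\|_H+18\rho^2\Big)\\
&\le\|\bx\|_2^2-\frac s4\|\bx\|_H^2+27s\rho^2 .
\end{split}
\]
Therefore $\|\bx^+\|_2^2-m\varepsilon^2\le(1-s\mu/4)(\|\bx\|_2^2-m\varepsilon^2)$. By induction $\|\bx(t)\|_2^2\le2mD^2$, which keeps $\|\bx(t)\|_H\le R$. Iterating the inequality proves the theorem.
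\end{proof}

\section{Divergence above the threshold}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Our costs will be positively homogeneous of degree two. Euler's identity and \eqref{descent} then give
\[
\|\bx(t+1)\|_2^2\ge\|\bx(t)\|_2^2-4G_\alpha(\bx(t))\ge\|\bx(t)\|_2^2-4G_\alpha(\bx(0)).
\]
So it suffices to show that the open set $\{G_\alpha<0\}$ is nonempty. If $\delta^2\Theta>4$, the costs \eqref{signs} work by Lemma \ref{matrix}(2). We may therefore assume that $\delta\sqrt\Psi\ge C\ell$.

\emph{The costs.} Let $z_1,\dots,z_M$ be a maximal family of unit vectors in $\R^n$ with pairwise inner products at most $1/2$. The caps $\{\langle\cdot,z_l\rangle>1/2\}$ cover the sphere, and each has measure at most $e^{-n/8}$. Hence $M\ge e^{n/8}$, while a volume count gives $M\le3^n$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0.9]$ and $\chi(1)=1$, and set
\[
\varphi_l(x)=\|x\|^2\chi(\langle x,z_l\rangle/\|x\|).
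\]
These functions are $C_0$-smooth for an absolute constant $C_0$, and their supports meet only at the origin. With independent fair signs $\ep_{il}$, the costs
\[
f_i(x)=\frac\mu2\|x\|^2+\frac\delta{C_0}\sum_{l=1}^M\ep_{il}\varphi_l(x)
\]
satisfy Assumption \ref{ass}. For $\phi\in\R^m$ with nonnegative entries,
\begin{equation}\label{ray}
\frac1\alpha G_\alpha(\phi_1z_l,\dots,\phi_mz_l)=\frac12\phi^TH\phi+\frac\delta{C_0}\sum_i\ep_{il}\phi_i^2 .
\end{equation}

\emph{The profile.} Let $t$ attain the maximum defining $\Psi$, and put $\tau=t/\alpha$ and $p=p(\tau)$. Choose an agent $v$ such that $p_v(s)=(e^{-sQ})_{vv}$ equals $p$ at $s=\tau$. Take $\phi=e^{-\tau Q/2}e_v$. This is a probability vector with $\|\phi\|^2=p$ and $\phi^TQ\phi=-p_v'(\tau)$. The function $p_v$ is log-convex and takes values in $[1/m,1]$. Using also $\mu\le1/t$, we get
\begin{equation}\label{energy}
\phi^TH\phi\le\frac pt\Big(1+2\log\frac{p_v(\tau/2)}{p_v(\tau)}\Big)\le\frac{Cp\ell}t .
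\end{equation}
The set $S=\{i:\phi_i\ge p/2\}$ satisfies $|S|\le2/p$ and $\sum_{i\in S}\phi_i^2\ge p/2$.

\emph{The direction.} Divide $S$ into $k=\min\{|S|,\lceil n/20\rceil\}$ groups of size at most $2|S|/k$, and add all remaining agents to the first group. Fix $l$. By (F4) and symmetry, each group $I$ satisfies
\[
\sum_{i\in I}\ep_{il}\phi_i^2\le-\frac12\Big(\sum_{i\in I}\phi_i^4\Big)^{1/2}\le-\frac12\sqrt{\frac k{2|S|}}\sum_{i\in I\cap S}\phi_i^2
\]
with probability at least $3/32$, independently over groups and over $l$. Since $M\ge e^{n/8}\ge(32/3)^{k-1}$, some $l$ works for all groups with probability at least $1-e^{-3/32}>1/12$. For this $l$,
\[
\sum_i\ep_{il}\phi_i^2\le-cp\sqrt{\min\{1,np\}}=-cp\sqrt\Psi/t .
\]
By \eqref{energy}, the quantity \eqref{ray} is then negative, because $\delta\sqrt\Psi\ge C\ell$.
\end{proof}

In both constructions, $f$ is $\mu/2$-strongly convex if the average over $i$ of each family of signs has absolute value at most $\mu/(2\delta)$. By Hoeffding's inequality, this fails with probability at most $2\cdot3^n\exp(-m\mu^2/(8\delta^2))$. This justifies the comment after Theorem \ref{main}.

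\section{Quadratic costs, gradient tracking and EXTRA}\label{s6}

For $s\in\mathbb C\setminus\{0\}$, write $sI+P_1+P_2/s=K(s,Q)$. The symbol is $K(s,\lambda)=(s+\lambda)^2/s$ for gradient tracking and $K(s,\lambda)=s+\lambda+\lambda/(2s)$ for EXTRA.

\begin{lem}\label{symbol}
There are constants $c_0,c_1\in(0,1)$ such that, for both methods,
\[
|K(s,\lambda)+b|\ge c_1\big(b+q_{|s|}(\lambda)\big)
\]
whenever $|1+s|\ge1$, $s\ne0$, $0\le\lambda\le1$ and $0\le b\le c_0$.
\end{lem}

\begin{proof}
Put $r=|s|$ and $M=|K+b|$. The condition $|1+s|\ge1$ means that $\re s\ge-r^2/2$, or equivalently $\re(1/s)\ge-1/2$.

For gradient tracking, $|s+\lambda|\ge|1+s|-(1-\lambda)\ge\lambda$. Hence $r+\lambda\le3|s+\lambda|$ and $|K|\ge q_r(\lambda)/9$. This settles the case $|K|\ge2b$. In the other case $r\le q_r(\lambda)\le18b$, and $M\ge\re(K+b)\ge b-r^2/2\ge b/2$ provided that $c_0\le1/324$.

For EXTRA, let $e=|r-\lambda/(2r)|$. Then $e\le M+\lambda+b$ and $r^2\le\lambda/2+re$. If $r\le1/2$, taking real parts gives
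\[
M\ge b+\tfrac34\lambda-\tfrac12r^2\ge b+\tfrac12\lambda-\tfrac14(M+\lambda+b).
\]
Thus $\lambda+b\le5M$, and $b+q_r(\lambda)\le11M$.

Now let $r\ge1/2$. As a polynomial in $z=1+s$, we have $sK=z^2-(2-\lambda)z+1-\lambda/2$. Its roots have modulus $\sqrt{1-\lambda/2}$, and they equal $1$ when $\lambda=0$. So $|K|/r$ has no zero in the closed region under consideration, and it tends to $1$ at infinity. By compactness, $|K|\ge cr$ there. Since $q_r(\lambda)\le5r$, the claim follows for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
(1) Let $A_i$ and $\bar A$ be the Hessians of $f_i$ and $\bar f$, and put $\mathbf A=\diag(A_i)$ and $\mathbf E=\diag(A_i-\bar A)$. Testing with constant vectors and letting $r\to0$ shows that $\Theta^*\ge1/(m\mu^2)$. Hence $\delta/\mu\le\sqrt m$.

The matrices $H(r)^{-1/2}$ have common eigenvectors. Each eigenvalue lies in $[0,\mu^{-1/2}]$ and has at most two intervals of monotonicity in $r$. These matrices therefore form a curve of length at most $2m/\sqrt\mu$ in the operator norm. The curve has a net of mesh $c_1\sqrt\mu/(8\delta)$ with at most $Cm^{3/2}$ points. Apply Lemma \ref{matrix}(1) with $s=c_1/4$ at these points. With probability at least $1-m^{-4}$ we obtain
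\begin{equation}\label{gain}
\|H(r)^{-1/2}\mathbf EH(r)^{-1/2}\|\le c_1/2\qquad\text{for all }r>0 .
\end{equation}
Testing \eqref{gain} with constant vectors as $r\to0$ gives $\frac1m\sum_iA_i\succeq\frac\mu2I$.

For DGD, \eqref{gain} yields $\frac\alpha2H_\alpha\preceq Q+\alpha\mathbf A\preceq(1+\alpha L)I$, and the claim follows.

For the other two methods, \eqref{pd} is an affine map of the space $\{(\bx,\bu):\sum_iu_i=0\}$. It has a fixed point at which every $x_i$ minimizes $f$ and $\bu=-\alpha\nabla F(\bx)$. Suppose that its linear part has an eigenvector $(\bx,\bu)$ with eigenvalue $1+s$, where $|1+s|\ge1$.

If $s=0$, then $P_2\bx=0$, so all $x_i$ equal one vector $x$. Summing the first equation over the agents gives $\sum_iA_ix=0$. Thus $\bx=0$, and then $\bu=0$, a contradiction.

If $s\ne0$, then $\bu=P_2\bx/s$, so $\bx\ne0$ and
\[
(\mathbf K+\alpha\mathbf E)\bx=0,\qquad\mathbf K=K(s,Q)\otimes I+\alpha I\otimes\bar A .
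\]
Let $r=|s|$. The matrices $\mathbf K$ and $H(r)$ are diagonal in a common orthonormal basis. By Lemma \ref{symbol}, every singular value of $H(r)^{-1/2}\mathbf KH(r)^{-1/2}$ is at least $c_1\alpha$. By \eqref{gain}, the matrix $\mathbf K+\alpha\mathbf E$ is invertible, again a contradiction. So the spectral radius is less than one.

(2) The coordinates decouple, so we take $n=1$ and $\mathbf A=\diag(\mu+\delta\ep_i)$. For gradient tracking, $K(r,\lambda)\le2q_r(\lambda)$ when $r>0$. For EXTRA, $K(r,\lambda)$ is the function in the statement. In both cases there is $r>0$ with $\delta^2\Theta(\mu I+K(r,Q)/\alpha)>4$.

By Lemma \ref{matrix}(2), with probability at least $3/32$ the symmetric matrix $K(s,Q)+\alpha\mathbf A$ has a negative eigenvalue at $s=r$. For DGD, where $K=s+\lambda$, the same holds at $s=0$. This matrix is positive definite for large $s$, so it has a null vector $v\ne0$ at some real $s>0$. By \eqref{pd}, the number
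\[
\langle v,\ \bx(t)-\bu(t)/s\rangle
\]
is multiplied by $1+s$ at each step. At $t=0$ it is a linear function of $\bx(0)$, and for all three methods it is positive at $\bx(0)=v$. The iterates therefore diverge for every $\bx(0)$ outside a hyperplane.
\end{proof}

\section{Examples}\label{s7}

\begin{proof}[Proof of Corollary \ref{every}]
Let $\phi^TH_\alpha\phi\le1$. Some agent $j$ has $\phi_j^2\le1/(m\mu)$. The Cauchy--Schwarz inequality along a simple path from $i$ to $j$ gives $\phi_i^2-\phi_j^2\le2\|\phi\|\sqrt{\phi^TQ\phi/w}$. Maximizing over $\phi$, we obtain
\[
\mu\,(H_\alpha^{-1})_{ii}\le\frac1m+2\sqrt{\alpha\mu/w}.
\]
For $t\le1/\mu$ we also have
\[
(H_\alpha^{-1})_{ii}=\int_0^\infty e^{-\mu s}(e^{-sQ/\alpha})_{ii}\,ds\ge\frac t3\,(e^{-tQ/\alpha})_{ii}.
\]
Hence $\mu^2\Phi^2\le4n(1/m+2\sqrt{\alpha\mu/w})$. Now apply Theorem \ref{main}(1) with $\delta=2L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{torus}]
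In this proof constants may depend on $d$. Put $a=\alpha\mu$, and assume for now that $1/N\le a\le1/2$. The eigenvalues of $Q$ are $\lambda=\frac1d\sum_j\sin^2(\theta_j/2)$, where $\theta\in\frac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d$. Write $\avg$ for the average over $\theta$. For $N^{-2}\le u\le1$, the fraction of eigenvalues not exceeding $u$ is comparable to $u^{d/2}$. A dyadic summation gives, for $k=1,2$,
\begin{equation}\label{count}
c\,u^{\min\{d/2,k\}}\le\avg\Big(\frac u{u+\lambda}\Big)^k\le Cu^{\min\{d/2,k\}}\log m ,
\end{equation}
as well as $p(\tau)\asymp(1+\tau)^{-d/2}$ for $\tau\le N^2$. Functions of $Q$ have constant diagonal, so
\begin{equation}\label{trans}
\mu^2\,\Theta\big(\mu I+q(Q)/\alpha\big)=\max_\theta\frac a{a+q(\lambda)}\cdot\avg\frac a{a+q(\lambda)} .
\end{equation}

\emph{DGD.} We obtain
\[
\mu^2\Theta(H_\alpha)=\avg\frac a{a+\lambda},\qquad\mu^2\Psi_\alpha\asymp\min\{1,n^{2/d}a\}^{\min\{d/2,2\}} .
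\]
The ratio $p_v(\tau/2)/p_v(\tau)$ in \eqref{energy} is bounded here. So Theorem \ref{main}(2) holds with a constant in place of $C\log m$.

\emph{Gradient tracking.} We have $(a+r)(a+r+\lambda^2/r)\ge a^2+\lambda^2$, and the two sides are comparable at $r=a$. By \eqref{trans},
\[
\mu^2\Theta^*\asymp\avg\Big(\frac a{a+\lambda}\Big)^2 .
\]

\emph{EXTRA.} Put $\omega=\sqrt{\lambda/2}$. Then
\[
q_r(\lambda)=2\omega^2+|r-\omega^2/r|\ge2\omega^2+|r-\omega|\ge\tfrac12\min\{r,r^2\}.
\]
Thus $\mu^2\Theta(H(r))\le Ca^2$ when $r$ exceeds a small constant $r_0$. Let $r\le r_0$.

The number $\omega$ is the length of the vector $(\sin(\theta_j/2))_j/\sqrt{2d}$. For $\omega\le2r$, these vectors are $c/N$-separated. A volume count shows that, for $a\le u\le2(a+r)$, the modes with $\omega\le2r$ and $|\omega-r|\le u$ form a fraction at most $Cu(a+r)^{d-1}$ of all modes. Summing over dyadic $u$, we see that the modes with $\omega\le2r$ contribute at most $C(a+r)^{d-1}\log m$ to $\avg(a+q_r)^{-1}$.

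For $\omega>2r$ we have $(a+q_r)^{-1}\le2(a+r)/((a+r)^2+\omega^2)$. By \eqref{count}, these modes contribute at most $C(a+r)^{\min\{d,2\}-1}\log m$. Consequently
\[
\mu^2\Theta(H(r))\le\frac{Ca^2(a+r)^{\min\{d,2\}-1}\log m}{a+r^2}\le
\begin{cases}Ca\log m,&d=1,\\ Ca^{3/2}\log m,&d\ge2.\end{cases}
\]
For the function $\lambda+r+\lambda/(2r)$ of Theorem \ref{quad}(2), the right side of \eqref{trans} is at least $ca^d$ at $r=a$, as the modes with $\lambda\le a^2$ show. At $r=1$ it is at least $ca^2$.

Insert these estimates into Theorems \ref{main} and \ref{quad}, with $\delta=2L$ for part (1) and $\delta=L/2$ for part (2). Solving for $a$ gives the entries of Table \ref{tab}. Since $\kappa\le E\le2n^2\kappa^4\le2N^{4/5}$, both values of $a$ in the statement lie in $[1/N,1/2]$ when $\kappa_d$ is large, and the restrictions on $\alpha L$ are satisfied. Smaller stepsizes are covered because all the criteria are monotone in $\alpha$.
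\end{proof}

\end{document}
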